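\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qed\par\vskip 3mm}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\bf Pure Nash equilibria up to $d$ players\\in congestion games of degree $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a state of a congestion game an \emph{equilibrium up to $k$ players} if nobody would gain by deviating, were $k$ further players to join every resource that she newly enters. For every fixed $d$, we compute an equilibrium up to $d$ players in polynomial time in unweighted games whose latencies are polynomials of degree at most $d$ with non-negative forward differences. This class contains the polynomials with non-negative coefficients. It also contains the increasing linear functions with negative offsets, for which every constant-factor approximation is {\sf PLS}-complete; there, one player suffices. We prove that the number $d$ is optimal for this class, for every $d$, unless the promise problem {\sc Sink-of-Verifiable-Line}, and with it all of {\sf PromiseUEOPL}, can be solved in polynomial time. The lower bound holds even if an arbitrary constant factor is allowed in addition to $d-1$ players. For weighted games with linear latencies and non-negative coefficients, the algorithm yields $(2+\epsilon)$-approximate equilibria, improving on the known factor of about $2.618$.
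\end{abstract}

\section{Introduction}

Every congestion game has a pure Nash equilibrium, but finding one is {\sf PLS}-complete even when the latencies are linear \cite{FPT04,ARV08}. This raises a basic question: how close to equilibrium can an efficient process get? Closeness is customarily measured by the factor by which a player could still reduce her cost. That measure has two weaknesses. A constant factor says little about a crowded network, where a single player hardly affects any latency. It is also sensitive to constant terms. Adding a large constant to all the costs of each player makes the problem trivial, while allowing negative offsets makes it intractable.

In this paper we measure the error in \emph{players}. Suppose that a driver knows the traffic on her own route, but may be off by $k$ cars on any other road, and that she switches only when she is sure to gain. If no such driver switches, we have an equilibrium up to $k$ players. For a broad class of polynomial latencies, we show that the least $k$ attainable in polynomial time equals the degree, assuming that {\sf PromiseUEOPL} is intractable.

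\medskip\noindent{\bf Problem statement and related work.}
In a congestion game \cite{R73}, each player selects a set of resources and pays the sum of their latencies. The latency of a resource is a non-decreasing function of its load. A state is a $\rho$-approximate equilibrium if no player can divide her cost by more than $\rho$. For general latencies, finding such a state is {\sf PLS}-complete for every polynomial-time computable $\rho$ \cite{SV08}. In symmetric games with bounded jumps, improvement dynamics quickly reach a $(1+\epsilon)$-approximate equilibrium \cite{CS07}.

The closest work to ours is by Caragiannis, Fanelli, Gravin, and Skopalik \cite{CFGS11}. For non-symmetric games with non-negative coefficients, they obtain the factors $2+\epsilon$ for linear latencies and $d^{O(d)}$ for degree $d$. They also prove that linear latencies with negative offsets make the problem {\sf PLS}-complete for every polynomial-time computable $\rho$. Ravindran Vijayalakshmi and Skopalik \cite{VS20} lower the factor for linear latencies to about $1.61$ by running that algorithm on modified latency functions. For weighted players, the best factors that we know of are $\frac{3+\sqrt5}{2}+\epsilon$ for linear latencies \cite{CFGS15} and $d^{d+o(d)}$ for degree $d$ \cite{GNS22}. Mixed equilibria are hard too: finding one in a linear network congestion game is {\sf CLS}-complete \cite{APY26}.

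Our relaxation is modeled on envy-freeness up to one good \cite{B11}. Players who are uncertain about the loads were studied by Meir and Parkes \cite{MP15}. Our states are exact equilibria of slightly perturbed games, which is in the spirit of certified algorithms for optimization \cite{MM20}.

\medskip\noindent{\bf Our contribution.}
Let $\Pd$ be the class of latency functions
\begin{equation}\label{eq:class}
f(x)=a_0+\sum_{i=1}^d a_i\binom{x-1}{i},\qquad a_1,\dots,a_d\ge 0,\quad a_0\text{ arbitrary}.
\end{equation}
Here $a_i$ is the $i$-th forward difference of $f$ at $1$. Hence $\Pd$ contains every polynomial of degree at most $d$ whose non-constant coefficients are non-negative. For $d\le2$, it consists of all polynomials of degree at most $d$ that are non-decreasing on the positive integers. For unweighted games with latencies in $\Pd$ and every fixed $d\ge1$, we prove the following.
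\begin{itemize}
\item An equilibrium up to $d$ players can be computed in polynomial time (Theorem \ref{thm:alg}).
\item Computing an equilibrium up to $d-1$ players is at least as hard as {\sc Sink-of-Verifiable-Line}, and hence {\sf PromiseUEOPL}-hard. This remains true if any constant factor is allowed in addition (Theorem \ref{thm:hard}).
\end{itemize}
The error in the first result does not depend on the number of players, the loads, or the sizes of the strategies. For $d=1$, it covers both the easy and the hard linear games of \cite{CFGS11}. With non-negative coefficients, it implies the factor $(d+1)^d$, and a factor that tends to $1$ as the loads grow. The second result shows in particular that, for unrestricted latencies, no constant number of players suffices under the same assumption. Its instances use the latency $\binom{x-1}{d}$, which has negative coefficients in the monomial basis.

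For weighted games with non-decreasing linear latencies, the algorithm finds an equilibrium up to $1+\epsilon$ players of the deviator's own weight. With non-negative coefficients, this is a $(2+\epsilon)$-approximate equilibrium.

The algorithm builds on the main idea of \cite{CFGS11}: treat each scale first with a small tolerance and then with a large one, so that later phases cannot undo earlier ones. There, the scale of a player is her cost, and the analysis bounds a ratio of potentials. Neither is meaningful when offsets are arbitrary. We attach scales to individual resources, and we treat the tolerance as a friction that is switched on gradually.

The lower bound faces a different obstacle. With a slack of several players, the action of a single player can be ignored, so the usual gadgets no longer pass information from cheap players to expensive ones. We construct large populations in which removing a small set of players forces almost all the others to vote. A probabilistically checkable proof ensures that few of them vote wrongly. Each population amplifies a signal by a constant factor, and we chain polynomially many of them.

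\medskip\noindent{\bf Roadmap.}
Section \ref{sec:prelim} contains the definitions. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:hard} proves the lower bound, except for a lemma on proof checking that is proved in the appendix. Section \ref{sec:open} lists open problems.

\section{Definitions and preliminaries}\label{sec:prelim}

A congestion game has a set $N$ of $n$ players and a set $E$ of $m$ resources. Player $u$ has a weight $w_u>0$ and a set $\Sigma_u\subseteq 2^E$ of strategies. All weights equal $1$ unless the game is called \emph{weighted}. A \emph{state} $S=(s_u)_{u\in N}$ specifies a strategy for each player, and $(S_{-u},s)$ is the state that results when $u$ switches to $s$. We write $N_e(S)$ for the set of users of resource $e$, and $x_e(S)$ for their total weight, the \emph{load} of $e$. The cost of $u$ is $c_u(S)=\sum_{e\in s_u}f_e(x_e(S))$. All numbers are rational and written in binary. Strategies are listed explicitly, or are the paths between two terminals in a network with non-negative latencies.

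\begin{dfn}\label{def:upto}
A state $S$ is an \emph{equilibrium up to $k$ players} if, for every player $u$ and every $s\in\Sigma_u$,
\[
\sum_{e\in s_u\setminus s}f_e\big(x_e(S)\big)\ \le\ \sum_{e\in s\setminus s_u}f_e\big(x_e(S)+(1+k)w_u\big).
\]
\end{dfn}

For $k=0$, this is a pure Nash equilibrium. In an unweighted game, the definition says that $S$ is an exact equilibrium for some latencies $\tilde f_e$ with $f_e(x)\le\tilde f_e(x)\le f_e(x+k)$. Indeed, take the lower value for $x\le x_e(S)$ and the upper value otherwise. The relation to approximation factors is as follows.

\begin{claim}\label{claim:factor}
Suppose that the latencies are polynomials of degree at most $d$ with non-negative coefficients. Then an equilibrium $S$ up to $k$ players is a $(1+k)^d$-approximate equilibrium. If the game is unweighted and every load in $S$ is at least $L$, the factor improves to $\left(1+\frac{k}{L+1}\right)^d$.
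\end{claim}
\begin{proof}
Apply $f_e(\theta x)\le\theta^df_e(x)$, which holds for $\theta\ge1$, at $x=x_e(S)+w_u$. Then add the latencies of the resources in $s_u\cap s$ to both sides.
\end{proof}

The functions in $\Pd$ are non-decreasing and convex on the positive integers. We need two more properties.

\begin{claim}\label{claim:poly}
Let $f$ be as in \eqref{eq:class} and let $a=a_1+\dots+a_d$.
\begin{enumerate}
\item[(i)] On the positive integers, $h(j)=f(j+d)-f(j)$ is non-decreasing and at least $a$.
\item[(ii)] For integers $d\le j<\ell$, we have $(\ell-j)\big(f(\ell+1)-f(\ell)\big)\le d\big(f(\ell)-f(j)\big)$.
\end{enumerate}
\end{claim}
\begin{proof}
By linearity, it suffices to consider $f(x)=\binom{x-1}{i}$ with $1\le i\le d$. Part (i) follows from convexity and $h(1)=\binom di\ge1$. For part (ii), we have $f(i)=0$, and convexity gives
\[
f(\ell+1)-f(\ell)=\binom{\ell-1}{i-1}=i\cdot\frac{f(\ell)-f(i)}{\ell-i}\le d\cdot\frac{f(\ell)-f(j)}{\ell-j}.
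\]
\end{proof}

\section{The algorithm}\label{sec:alg}

We treat two cases together. In the \emph{unweighted case}, the latencies belong to $\Pd$ and $k=d$. We then write $a_e$ for the number $a$ of Claim \ref{claim:poly} for $f_e$. In the \emph{weighted case}, $f_e(x)=a_ex+b_e$ with $a_e\ge0$, and $k=1+\epsilon$, where $1/\epsilon$ is a positive integer.

A \emph{step} is the event that one player enters or leaves one resource. A deviation from $s_u$ to $s$ consists of one step on each resource of $s_u\sd s$. If $e$ has the set of users $A$ and load $x$, the \emph{charge} for a step of $u$ on $e$ is
\[
\chi_{u,e}(A)=\begin{cases}w_u\,f_e\big(x+(1+k)w_u\big)&\text{if }u\notin A,\\ -w_u\,f_e(x)&\text{if }u\in A.\end{cases}
\]
Our goal is a state in which no deviation has negative total charge. By scaling, we may assume that all weights, coefficients, and charges are integers.

We split each charge into a potential difference and a remainder. Define the potential $\Psi(S)=\sum_e\Psi_e(N_e(S))$, the \emph{size} $r_{u,e}$ of a step of $u$ on $e$, and a parameter $K$ as follows.
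\begin{itemize}
\item In the unweighted case, let $D=(n+d)^d$ and $F_e(j)=f_e(j)+a_e\frac{n+1-j}{n+1}$. Set
\[
\Psi_e(A)=\sum_{j=1}^{|A|}F_e(j),\qquad r_{u,e}=\lceil\sqrt{a_e}\,\rceil,\qquad K=8(n+1)(nD+1)^2.
\]
\item In the weighted case, with $x$ denoting the weight of $A$, set
\[
\Psi_e(A)=\frac{a_e}{2}\Big(x^2+(2+\epsilon)\sum_{u\in A}w_u^2\Big)+b_ex,\qquad r_{u,e}=\lceil w_u\sqrt{a_e}\,\rceil,\qquad K=\frac{16n}{\epsilon}.
\]
\end{itemize}
In both cases, $a_ew_u^2\le r_{u,e}^2\le4a_ew_u^2$. Let
\[
\partial_{u,e}(A)=\Psi_e(A\sd\{u\})-\Psi_e(A)\qquad\text{and}\qquad\phi_{u,e}(A)=\chi_{u,e}(A)-\partial_{u,e}(A).
\]
We call $\phi_{u,e}(A)$ the \emph{friction} of the step; it will turn out to be non-negative.

For a threshold $\tau>0$, the algorithm ignores the friction of steps of size at most $\tau$ and counts a part of the friction of larger steps. Let $\lambda^\tau_{u,e}=1-\tau/r_{u,e}$ if $r_{u,e}>\tau$, and let $\lambda^\tau_{u,e}=0$ otherwise. Define
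\[
\chi^\tau_{u,e}(A)=\partial_{u,e}(A)+\lambda^\tau_{u,e}\,\phi_{u,e}(A),\qquad g_u^\tau(S,s)=\sum_{e\in s_u\sd s}\chi^\tau_{u,e}(N_e(S)).
\]
Each iteration of the outer loop of Algorithm \ref{alg} is called a \emph{phase}.

\begin{algorithm}[h]
Set $B=n+mK$ and $P=4nmK^2B$, and let $S$ be any state\;
Let $\tau$ be a positive integer with polynomially many bits such that $\tau^2\ge m\cdot\max_{u,e,A}|\partial_{u,e}(A)|$\;
\While{$\tau\ge1$}{
 \While{some player $u$ has a strategy $s$ with $g^\tau_u(S,s)<-(\tau/P)^2$}{
  $S\leftarrow(S_{-u},s)$\;
 }
 $\tau\leftarrow\tau/P$\;
}
\Return $S$\;
\caption{Computing an equilibrium up to $k$ players.}\label{alg}
\end{algorithm}

To minimize $g^\tau_u(S,s)$, player $u$ finds a cheapest strategy under the prices $\chi^\tau_{u,e}(N_e(S))$ for $e\notin s_u$ and $-\chi^\tau_{u,e}(N_e(S))$ for $e\in s_u$. Each price is at least $w_u$ times the latency she would experience on $e$. In a network, this is therefore a shortest-path computation with non-negative lengths.

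\section{Analysis of the algorithm}\label{sec:analysis}

\begin{theorem}\label{thm:alg}
For every fixed $d\ge1$, Algorithm \ref{alg} computes in polynomial time an equilibrium up to $d$ players in any unweighted congestion game with latencies in $\Pd$. In any weighted congestion game with non-decreasing linear latencies, it computes an equilibrium up to $1+\epsilon$ players in time polynomial in the input size and $1/\epsilon$.
\end{theorem}

The proof consists of four lemmas. Players who have no profitable deviation on their own may still lower the potential by moving one after another. The first two lemmas show that friction more than cancels this joint gain. The other two deduce that every phase is short. We start with the inequality that explains the value $k=d$. We write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem:walk}
In the unweighted case, consider a non-empty sequence of steps on a resource $e$ that changes its set of users from $A$ to $A'$. The total charge of these steps is at least
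\[
\sum_{u\in A\sd A'}\partial_{u,e}(A)+\frac{a_e}{n+1}.
\]
\end{lemma}
\begin{proof}
We omit the subscript $e$. Let $\ell=|A|$, $x=|A\setminus A'|$, $y=|A'\setminus A|$, and $b=\ell-x$. The final load is $b+y$, and the number of entering steps is $y+\xi$ for some $\xi\ge0$. Let $X$ be the total charge.

A step that raises the load to $j$ is charged $f(j)+h(j)$, and a step that lowers it from $j$ is charged $-f(j)$. The terms $\pm f(j)$ telescope. The $i$-th last entering step raises the load to at least $b+y-i+1$. Hence Claim \ref{claim:poly}(i) gives $X\ge\sum_{j=b+1}^{b+y}f(j+d)-\sum_{j=b+1}^{\ell}f(j)+a\xi$, that is,
\[
X-yf(\ell+1)+xf(\ell)\ \ge\ \sum_{j=b+1}^{b+y}\big(f(j+d)-f(\ell+1)\big)+\sum_{j=b+1}^{\ell}\big(f(\ell)-f(j)\big)+a\xi .
\]
The second sum is non-negative. In the first sum, each of the $(y-x)^+$ terms with $j>\ell$ is at least $a$, and the terms with $\ell-d<j\le\ell$ are non-negative. Further terms exist only if $\ell>b+d$. They are non-positive, so they add up to at least $\sum_{j=b+d+1}^{\ell}(f(j)-f(\ell+1))$. Together with the second sum, this gives
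\[
\sum_{j=b+1}^{b+d}\big(f(\ell)-f(j)\big)-(\ell-b-d)\big(f(\ell+1)-f(\ell)\big),
\]
which is non-negative by monotonicity and Claim \ref{claim:poly}(ii) with $j=b+d$. We conclude that
\[
X\ge yf(\ell+1)-xf(\ell)+a\xi+a(y-x)^+.
\]
On the other hand,
\[
\sum_{u\in A\sd A'}\partial_{u}(A)=yF(\ell+1)-xF(\ell)=yf(\ell+1)-xf(\ell)+\frac{a}{n+1}\big((y-x)(n-\ell)-x\big).
\]
So $X$ exceeds this sum by at least $\frac{a}{n+1}\big(\xi+(y-x)^++x\big)$. The integer in parentheses is positive because the sequence is non-empty.
\end{proof}

The next lemma collects all that the rest of the analysis uses about the two cases.

\begin{lemma}\label{lem:props}
The following hold for every resource $e$, set $A\subseteq N$, player $u$, and $\tau>0$.
\begin{enumerate}
\item[(i)] $\phi_{u,e}(A)\ge r_{u,e}^2/K$.
\item[(ii)] For $v\ne u$, we have $|\chi^\tau_{u,e}(A\sd\{v\})-\chi^\tau_{u,e}(A)|\le Kr_{u,e}r_{v,e}$.
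\item[(iii)] Let a non-empty sequence of steps on $e$ lead from $A$ to $A'$, and let $R$ be the largest size of a step in it. Then the sum of the values $\chi^\tau$ over these steps is at least
\[
\sum_{v\in A\sd A'}\partial_{v,e}(A)+\frac{R^2}{K}-K\tau^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $a_e=0$, the latency is constant, all sizes and frictions vanish, and the statements are immediate. Assume that $a=a_e>0$, and omit the subscript $e$.

\emph{Unweighted case.} All steps have the same size $r$ and the same coefficient $\lambda=\lambda^\tau_u$. The friction of leaving at load $j$ is $F(j)-f(j)$, and that of entering so as to reach load $j$ is $f(j+d)-F(j)$. For $1\le j\le n$, both are at least $\frac a{n+1}\ge\frac{r^2}{4(n+1)}$, which gives (i). The numbers $f(j)\le F(j)\le f(j+d)$ lie in $[f(1),f(1)+Da]$, which gives (ii).

For (iii), let $Q(\lambda)$ be the sum of $\partial+\lambda\phi$ over the steps, minus $\sum_{v\in A\sd A'}\partial_v(A)$. This is an affine function of $\lambda$. Lemma \ref{lem:walk} says that $Q(1)\ge\frac a{n+1}$. By changing $A$ into $A'$ one player at a time, we see that
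\[
Q(0)=\Psi_e(A')-\Psi_e(A)-\sum_{v\in A\sd A'}\partial_v(A)\ge-nDa.
\]
Since $(1-\lambda)a\le\tau r$, the inequality of arithmetic and geometric means gives
\[
Q(\lambda)\ge\frac{r^2}{4(n+1)}-(nD+1)\tau r\ge\frac{r^2}{8(n+1)}-2(n+1)(nD+1)^2\tau^2 .
\]

\emph{Weighted case.} At load $x$, we have $\partial_u=w_uf(x)+\frac{3+\epsilon}{2}aw_u^2$ for entering and $\partial_u=-w_uf(x)-\frac{1+\epsilon}{2}aw_u^2$ for leaving. Thus $\phi_u=\frac{1+\epsilon}{2}aw_u^2\ge r_u^2/8$ in both directions, which gives (i). The difference in (ii) equals $aw_uw_v\le r_ur_v$. For (iii), let $x$ and $x'$ be the weights of $A$ and $A'$. Then
\[
\Psi_e(A')-\Psi_e(A)-\sum_{v\in A\sd A'}\partial_v(A)=\frac a2\Big((x'-x)^2-\sum_{v\in A\sd A'}w_v^2\Big).
\]
Drop the term $(x'-x)^2$, and count the friction of one step of each player $v$ who takes a step. Each such player contributes at least
\[
\frac{aw_v^2}{2}\big((1+\epsilon)\lambda^\tau_v-1\big)\ge\frac{aw_v^2}{2}\Big(\epsilon-\frac{2\tau}{r_v}\Big)\ge\frac{\epsilon r_v^2}{8}-\tau r_v\ge\frac{\epsilon r_v^2}{16}-\frac{4\tau^2}{\epsilon}.
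\]
Summing over these players proves (iii).
\end{proof}

Now fix a phase with threshold $\tau$, and let $S$ be the state at its start. Then
\begin{equation}\label{eq:inv}
g_u^{P\tau}(S,s)\ge-\tau^2\qquad\text{for all }u\in N\text{ and }s\in\Sigma_u.
\end{equation}
For the first phase, this follows from the choice of $\tau$, because friction is non-negative. For a later phase, it is the stopping condition of the previous one. Call a step \emph{large} if its size exceeds $P\tau$.

\begin{lemma}\label{lem:short}
Suppose that the first $T$ moves of the phase contain no large step and lead to the state $S'=(s'_u)_{u\in N}$. Let $\gamma_u=\Psi(S_{-u},s'_u)-\Psi(S)$. Then $T\le BP^2$, all steps in these moves have size at most $B\tau$, and $\gamma_u\le B\tau^2$ for every $u$.
\end{lemma}
\begin{proof}
The direct deviation from $s_u$ to $s'_u$ contains no large step, so none of its friction is counted at threshold $P\tau$. By \eqref{eq:inv},
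\[
\gamma_u=\sum_{e\in s_u\sd s'_u}\partial_{u,e}(N_e(S))=g_u^{P\tau}(S,s'_u)\ge-\tau^2.
\]
Let $R$ be the largest size of a step in the $T$ moves, or $0$ if $T=0$. Summing Lemma \ref{lem:props}(iii) over the resources on which steps occur gives $-T(\tau/P)^2\ge\sum_u\gamma_u+R^2/K-mK\tau^2$. Equivalently,
\[
T(\tau/P)^2+\frac{R^2}{K}+\sum_{u\in N}(\gamma_u+\tau^2)\ \le\ B\tau^2 .
\]
Every term on the left is non-negative and $K\le B$. The three bounds follow.
\end{proof}

\begin{lemma}\label{lem:nolarge}
No move of the phase contains a large step.
\end{lemma}
\begin{proof}
Consider the first move that does. Let it take player $u$ from $s'_u$ to $s$ in the state $S'$, and let $r>P\tau$ be the largest size of a step in it. Lemma \ref{lem:short} applies to the preceding moves.

Put $\tilde S=(S_{-u},s'_u)$. The strategies $s_u$ and $s'_u$ agree on every resource with $r_{u,e}>P\tau$. So the friction terms in $g_u^{P\tau}(\tilde S,s)$ and $g_u^{P\tau}(S,s)$ are the same, and the potential terms differ by $\gamma_u$. Hence
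\[
g_u^{P\tau}(\tilde S,s)=g_u^{P\tau}(S,s)-\gamma_u\ge-(B+1)\tau^2\ge-(B+1)\tau r .
\]
Next, lower the threshold from $P\tau$ to $\tau$. By Lemma \ref{lem:props}(i), no term decreases, and the term of size $r$ increases by at least $(P-1)\tau r/K$. Finally, pass from $\tilde S$ to $S'$. The other players have taken only steps of size at most $B\tau$, so by Lemma \ref{lem:props}(ii) each of the at most $m$ terms changes by at most $nKrB\tau$. Altogether,
\[
g^\tau_u(S',s)\ge\tau r\Big(\frac{P-1}{K}-nmKB-B-1\Big)\ge0 .
\]
The algorithm does not make such a move.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:alg}.}
By Lemmas \ref{lem:short} and \ref{lem:nolarge}, each phase has at most $BP^2$ moves. The number of phases is at most the bit length of the initial threshold, and all numbers have polynomial length. In the last phase, $\tau/P<1$. As friction is non-negative, every deviation from the final state has total charge at least $g_u^\tau(S,s)>-1$. The total charge is an integer, so it is non-negative.
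\qed

\section{The lower bound}\label{sec:hard}

An instance of {\sc Sink-of-Verifiable-Line} (SVL) \cite{AKV04,BPR15} consists of Boolean circuits $\mathsf S$ and $\mathsf V$, a string $y_0$, and an integer $J\ge1$ in unary. It defines strings $y_{i+1}=\mathsf S(i,y_i)$. We are promised that, for $0\le i<2^J$, the string $y_i$ is the only $y$ with $\mathsf V(i,y)=1$. The task is to find $y_{2^J-1}$. A line of any other length takes this form if it stands still after its end.

SVL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist \cite{BPR15}. It is also hard for the class {\sf PromiseUEOPL} \cite{FGMS20}. Indeed, given a unique line with an increasing potential, let $y_i$ be its first vertex of potential at least $i$, or its end if there is no such vertex.

\begin{theorem}\label{thm:hard}
For all fixed integers $d,\rho\ge1$, SVL reduces in polynomial time to the following problem. Given an unweighted congestion game with explicit strategies and non-negative latencies in $\Pd$, find a state $S$ such that
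\begin{equation}\label{eq:weak}
c_u(S)\le\rho\sum_{e\in s}f_e\big(x_e(S_{-u},s)+d-1\big)\qquad\text{for all }u\text{ and all }s\in\Sigma_u.
\end{equation}
In particular, SVL reduces to finding an equilibrium up to $d-1$ players in such games.
\end{theorem}

A state that satisfies \eqref{eq:weak} always exists, since every pure Nash equilibrium does. Throughout this section, statements about what players do refer to an arbitrary such state. The notation of Sections \ref{sec:alg} and \ref{sec:analysis} is not used here.

The game will contain a binary counter $o$ and an encoding of $y_o$. Very cheap players compute an encoding of $y_{o+1}$. Towers of amplifiers carry it to the expensive players who hold the counter, and force the counter to increase. So the counter can only rest at its largest value.

\subsection{The construction}

\paragraph{Tests and tasks.}
We need an encoding in which every single bit can be checked locally. The following lemma is close to the correctable canonical proofs of \cite{GRR20,CGS22}. We prove the form that we need in the appendix.

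\begin{lemma}\label{lem:pcp}
There are constants $q$ and $\gamma>0$ such that, given $\mathsf V$, the following can be constructed in polynomial time.
\begin{itemize}
\item A circuit that maps $(i,y)$ to a string $\pi(i,y)\in\{0,1\}^L$ containing $y$ at fixed coordinates.
\item For each coordinate $v$, a test that uses logarithmically many random bits and reads $q$ distinct coordinates, including $v$. The coordinates read do not depend on $i$. The verdict may depend on $i$ and is computable in polynomial time.
\end{itemize}
If $y$ is the only string with $\mathsf V(i,y)=1$, then $\pi(i,y)$ always passes all tests, and every string that differs from it at $v$ fails the test of $v$ with probability at least $\gamma$.
\end{lemma}

Write $\pi^i=\pi(i,y_i)$. For a coordinate $v$, an index $i$, and a \emph{claim} $b\in\{0,1\}$, consider the following two-prover game. The first prover receives the random bits of the test of $v$ and reports the $q$ bits read. The second receives one of the $q$ coordinates at random and reports one bit. They win if the test accepts, the bit reported at $v$ is $b$, and the two reports agree.

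If $b=\pi^i_v$, answers taken from $\pi^i$ always win. Otherwise the value of the game is at most $1-\gamma/q$, by Lemma \ref{lem:pcp} applied to the string defined by the second prover. By the parallel repetition theorem \cite{Raz98}, the value of the $t$-fold repetition is then at most $2^{-c_1t}$, where $c_1>0$ depends only on $q$ and $\gamma$. We take $t$ to be a sufficiently large constant, depending on $d$ and $\rho$.

A \emph{task} for $v$ is an outcome of the random choices in the repeated game. It asks two \emph{questions}, one to each prover, whose answers have $\ell=(q+1)t$ bits in total. Tasks do not depend on $i$ or $b$. Let $p(Q)$ be the probability that a random task asks $Q$, so that $\sum_Qp(Q)=2$. Let $\theta_v(w)$ be the expected number of answer bits that refer to coordinate $w$, so that $\sum_w\theta_v(w)=\ell$.

An \emph{element} is a pair $(Q,\alpha)$ of a question and a possible answer. The two questions of a task have $A=2^{qt}+2^t$ elements. Let $\Omega$ be the list of these elements over all tasks for $v$, with repetitions. A random entry of $\Omega$ equals $(Q,\alpha)$ with probability $p(Q)/A$. Define the constants
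\[
\Gamma=4^d\rho,\qquad\delta=\frac1{3\Gamma^2(d+1)4^d},\qquad R=\left\lfloor\frac{\delta A}{48d^3\Gamma^3\ell}\right\rfloor,\qquad\sigma=\frac RA .
\]

\paragraph{Conflicts and wires.}
Each strategy has a private resource of constant latency, its \emph{fee}, which is $0$ unless specified. Every other resource is a \emph{conflict}. A conflict of \emph{weight} $a$ has latency $a\binom{x-1}{d}$ and occurs in strategies of exactly $d+1$ players. It is \emph{full} if all of them use it. Its latency is then $a$, and otherwise $0$.

On the right side of \eqref{eq:weak}, a conflict has latency $0$ if no other player uses it, and at most $a\binom{2d-1}{d}\le4^da$ in any case. Therefore, for every player $u$ and strategy $s$,
\begin{equation}\label{eq:star}
c_u(S)\le\Gamma\cdot\big(\text{fee of }s+\text{total weight of the conflicts in $s$ that another player uses}\big).
\end{equation}

A \emph{wire} is a group of $d$ players, each of whom has one strategy for each \emph{value} in a common set. The wire \emph{shows} a value if all its members play that value. A \emph{veto} by a value of a wire against some strategies of another player is a conflict that belongs to these strategies and to that value's strategy of every member of the wire. A veto against values of a wire means a separate veto against each of its $d$ members. The \emph{burden} of a wire is the maximum, over its values, of the total weight of the vetoes by that value.

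Circuits are simulated with weights that decrease towards the outputs, as in \cite{SV08}. Consider an AND gate whose output wire has burden at most $\Lambda>0$. Give its value $0$ the fee $2\Gamma\Lambda$, and let value $0$ of each input wire veto its value $1$ with weight $4\Gamma^2\Lambda$.

\begin{claim}\label{claim:gate}
If some input shows $0$, the output shows $0$. If all inputs show $1$, the output shows $1$.
\end{claim}
\begin{proof}
In the first case, a member who plays $1$ pays at least $4\Gamma^2\Lambda>\Gamma(2\Gamma\Lambda+\Lambda)$. In the second case, a member who plays $0$ pays at least $2\Gamma\Lambda>\Gamma\Lambda$. Both contradict \eqref{eq:star}.
\end{proof}

Exchanging the names of the output values gives a NAND gate. A constant is a wire with a single value. Thus we can implement any circuit with $g$ gates and output burdens at most $\Lambda$, fixing the weights from the outputs backwards. This adds at most $2^{\poly(g)}\Lambda$ to the burden of each input.

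\paragraph{Cells.}
A \emph{cell} has a coordinate $v$ and a \emph{scale} $M$. It has one \emph{voter} for each choice of a $d$-tuple of tasks for $v$ and an $R$-tuple of entries of $\Omega$. The latter tuple is her \emph{identity}. Let $n_0\ge12d$ be the number of voters, and put
\[
\omega=d^2M/n_0,\qquad W=4\Gamma^2\omega .
\]
A voter may be \emph{idle}, for the fee $2\Gamma\omega$, or cast a \emph{ballot}. A ballot consists of a claim and of answers to both questions of each of her tasks, so it \emph{names} up to $2d$ elements. It \emph{points to} every voter of the cell whose identity contains a named element. Ballots that point to their own voter are deleted. The cell has four more components.

\begin{enumerate}
\item \emph{Packing conflicts.} Each set of $d+1$ voters has a conflict of weight $W$. It belongs to those ballots of a member that point to all the other members.

\item \emph{Permissions.} Each ballot of each voter has a binary permission wire, whose value $0$ vetoes it with weight $W$. The cell is \emph{set to $i$} if each such wire shows $1$ when all $d$ pairs of answers in the ballot win for index $i$ and the ballot's claim, and shows $0$ otherwise.

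\item \emph{Two banks of selectors.} A bank has a binary input wire $X_w$ for every coordinate $w$. For each question $Q$, it has a \emph{selector} wire whose values are the answers to $Q$. For each voter whose identity contains $(Q,\alpha)$, value $\alpha$ has one veto of weight $W$ against all her ballots. The burden of the selector is thus at most $\Lambda_Q=\sigma p(Q)n_0W$.

Consider a position in the answers to $Q$, and let it refer to coordinate $w$. For $c\in\{0,1\}$, value $c$ of $X_w$ vetoes, with weight $2\Gamma\Lambda_Q$, the selector's values that have $1-c$ in this position. In total, the bank adds
\begin{equation}\label{eq:burden}
2d\Gamma\sigma n_0W\,\theta_v(w)=8d^3\Gamma^3\sigma M\,\theta_v(w)
\end{equation}
to the burden of $X_w$.

\item \emph{Two binary output wires.} Their conflicts with the voters have weight $M/\binom{n_0}{d}$ each.

For each member of the \emph{result wire}, each $c\in\{0,1\}$, and each set of $d$ voters, there is a conflict. It belongs to the member's strategy $1-c$ and to these voters' ballots with claim $c$.

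For each member of the \emph{turnout wire} and each set of $d$ voters, there is a conflict. It belongs to the member's strategy $1$ and to these voters' idle strategies. Value $0$ of the turnout wire has the fee $2\Gamma(d+1)\delta M$.
\end{enumerate}
In every strategy of a voter, the conflicts of the fourth kind have total weight $\omega$. Her other conflicts have weight $W$ and occur only in ballots.

\paragraph{Towers.}
Let $\mu$ be the solution of the linear system
\[
\mu_w=1+\frac1{2\ell}\sum_v\mu_v\theta_v(w)\qquad(1\le w\le L).
\]
The non-negative matrix $(\theta_v(w)/(2\ell))_{v,w}$ has row sums $1/2$. So the solution exists and is unique, with $\mu_w\ge1$ and $\sum_w\mu_w=2L$.

A \emph{tower} of height $H$ consists of stages $1,\dots,H$. Stage $h$ has one cell of scale $2^h\mu_v$ for each coordinate $v$. The first bank of each of its cells reads the result wires of stage $h-1$, or the \emph{input} of the tower if $h=1$. The second bank reads the result wires of stage $h$ itself. Cells of a tower with the same coordinate share their permission wires. The \emph{flag} of the tower is the AND of the turnout wires of its top stage.

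By \eqref{eq:burden}, the banks place on the result wire for $w$ in stage $h$ a burden of at most
\begin{equation}\label{eq:amp}
8d^3\Gamma^3\sigma\,(2^h+2^{h+1})\sum_v\mu_v\theta_v(w)\le48d^3\Gamma^3\sigma\ell\cdot2^h\mu_w\le\delta\cdot2^h\mu_w .
\end{equation}
In the top stage, the bound is a third of this.

\paragraph{The game.}
There are $J$ towers, with flags $o_1,\dots,o_J$. The permission wires of tower $j$ are the outputs of a circuit that reads $o_1,\dots,o_{j-1}$. It sets the cells of the tower to the index $i_j$ whose $J$-bit expansion is $o_1\cdots o_{j-1}10\cdots0$.

The common input of all towers is the output of one \emph{successor circuit}. This circuit reads the flags and, for each tower, the AND of its flag with each result wire of its top stage. It interprets $o_1\cdots o_J$ as a number $o$. If $o=0$, it sets $y=y_0$. Otherwise it extracts $y$ from the string supplied by the last tower whose flag is $1$. It outputs $\pi(o+1,\mathsf S(o,y))$ if $o<2^J-1$, and the zero string otherwise.

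It remains to choose the heights $H_j$. Below, $\poly$ denotes polynomials in the size of the SVL instance that do not depend on the heights. The successor circuit feeds only first stages, so it creates burdens of at most $2^{\poly}$. The permission circuit of tower $j$ creates burdens of at most $2^{H_j+\poly}$, and only on flags of earlier towers. Take $H_j=(J+1-j)H_*$ for a sufficiently large polynomial $H_*$. Then the gates place a burden of at most $\delta2^{H_j}/2$ on each output wire in the top stage of tower $j$. Together with \eqref{eq:amp}, this ensures that
\begin{equation}\label{eq:budget}
\text{both output wires of every cell of scale $M$ have burden at most $\delta M$.}
\end{equation}
Since $d$, $t$, and $R$ are constants, the game has polynomial size and can be constructed in polynomial time.

\subsection{Proof of correctness}

The central fact is that many wrong claims cannot coexist.

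\begin{lemma}\label{lem:clique}
Fix an index $i$ and a cell with coordinate $v$. Suppose that more than a $\delta$ fraction of its voters cast ballots that claim $1-\pi^i_v$ and whose pairs of answers all win for $i$ and this claim. Then some packing conflict is full.
\end{lemma}
\begin{proof}
Let $U$ be the set of these voters, and let $\eta=\frac1{3(d+1)}$.

\emph{Step 1: their answers are spread out.}
Pick a random voter of the cell and one of her $d$ tasks at random. Call $(Q,\alpha)$ \emph{popular} if, with probability more than $p(Q)/t^3$, she belongs to $U$ and names $(Q,\alpha)$ for that task. A question has at most $t^3$ popular answers. Provers who give random popular answers win with probability at most $2^{-c_1t}$. So the fraction of tasks that have a winning pair of popular answers is at most $t^62^{-c_1t}\le\delta/(2d)$.

Remove from $U$ the voters who have such a task. The remaining set $U'$ has density at least $\delta/2$. Every $u\in U'$ names an unpopular element $z_j(u)$ for her $j$-th task, for each $j$. Let $\nu$ be the distribution of $\mathbf z(u)=(z_1(u),\dots,z_d(u))$ for a random $u\in U'$, and let $\nu_1,\dots,\nu_d$ be its marginals. Then
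\begin{equation}\label{eq:spread}
\nu_j(Q,\alpha)\le\kappa\,p(Q),\qquad\text{where }\kappa=\frac{2d}{\delta t^3}.
\end{equation}

\emph{Step 2: most tuples are named by voters with many different identities.}
Let $I(\mathbf z)\subseteq\Omega^R$ be the set of identities of the voters $u\in U'$ with $\mathbf z(u)=\mathbf z$. Call $\mathbf z$ \emph{rich} if $I(\mathbf z)$ has density at least $\beta=\eta\delta/(2A^d)$. For a fixed tuple of tasks, at most $A^d$ tuples $\mathbf z$ are possible. So the voters in $U'$ whose tuple is not rich form at most an $\eta\delta/2$ fraction of the cell. Hence a sample from $\nu$ is rich with probability at least $1-\eta$.

Fix a rich $\mathbf z$. Say that an identity \emph{covers} a tuple of elements if it contains all of them. Let $Y$ be the set of $d$-tuples covered by no identity in $I(\mathbf z)$. We claim that $Y$ has measure at most $\eta$ under $\nu_1\times\dots\times\nu_d$.

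Suppose otherwise. Draw an entry $(Q,\alpha)$ of $\Omega$, and keep it with probability $\nu_j(Q,\alpha)/(\kappa p(Q))$, which is at most $1$ by \eqref{eq:spread}. The entry is kept with probability $1/(\kappa A)$, and a kept entry has distribution $\nu_j$. So $g=\lceil\kappa A\rceil$ independent entries yield a sample from $\nu_j$ with probability at least $1/2$. Consequently, $dg$ independent entries cover a tuple of $Y$ with probability at least $\eta2^{-d}$. Cut a random identity into segments of length $dg$. Identities in $I(\mathbf z)$ cover no tuple of $Y$, so
\[
\beta\le(1-\eta2^{-d})^{\lfloor R/(dg)\rfloor}.
\]
As $t$ grows, $R=\Theta(A/t)$ and $g=\Theta(A/t^3)$. The right side is therefore $2^{-\Theta(t^2)}$, whereas $\beta=2^{-\Theta(t)}$. This is a contradiction for large $t$, and the claim follows.

\emph{Step 3: finding the conflict.}
Draw $\mathbf z^0,\dots,\mathbf z^d$ independently from $\nu$, and read superscripts modulo $d+1$. For each $h$, the tuple $(z_1^{h-1},z_2^{h-2},\dots,z_d^{h-d})$ is independent of $\mathbf z^h$ and has distribution $\nu_1\times\dots\times\nu_d$. By Step 2, with probability at least $1-2\eta$ there is a voter $u^h\in U'$ with $\mathbf z(u^h)=\mathbf z^h$ whose identity covers this tuple.

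Since $2\eta(d+1)<1$, some outcome provides all of $u^0,\dots,u^d$. For $1\le j\le d$, voter $u^h$ names $z^h_j$, which lies in the identity of $u^{h+j}$. So each of these voters points to all the others. They are distinct, because no ballot points to its own voter. Their packing conflict is full.
\end{proof}

\begin{lemma}\label{lem:cell}
Consider a cell with coordinate $v$ that is set to $i$.
\begin{enumerate}
\item[(i)] If more than half of its voters are idle, its turnout wire shows $0$. Otherwise its result wire shows $\pi^i_v$.
\item[(ii)] If the inputs of one of its banks show $\pi^i$, then its turnout wire shows $1$ and its result wire shows $\pi^i_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
No voter is on a full conflict of weight $W$. Otherwise she would pay at least $W>\Gamma(2\Gamma\omega+\omega)$, which violates \eqref{eq:star} for her idle strategy. So all ballots cast have winning answers, and by Lemma \ref{lem:clique} at most a $\delta$ fraction of the voters claim $1-\pi^i_v$.

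We use two counting facts. A set with at least a third of the voters contains at least a $4^{-d}$ fraction of all sets of $d$ voters, since $n_0\ge12d$. A set with at most a $\delta$ fraction of the voters meets at most a $d\delta$ fraction of them. We also use \eqref{eq:budget} throughout.

(i) Suppose that more than half of the voters are idle. A member of the turnout wire who plays $1$ pays at least $4^{-d}M>\Gamma\big(2\Gamma(d+1)\delta M+\delta M\big)$, contrary to \eqref{eq:star}. Suppose instead that at most half are idle. Then at least a fraction $1/2-\delta\ge1/3$ claim $\pi^i_v$. A member of the result wire who plays $1-\pi^i_v$ pays at least $4^{-d}M>\Gamma(d\delta M+\delta M)$, again contrary to \eqref{eq:star}.

(ii) Call an element \emph{true} if its answer is taken from $\pi^i$. Every selector of the given bank shows its true answer. Indeed, any other answer costs a member at least $2\Gamma\Lambda_Q$, while the right side of \eqref{eq:star} for the true answer is at most $\Gamma\Lambda_Q$. Since no veto against a voter is full, every voter whose identity contains a true element is idle.

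Call a voter \emph{free} if her identity contains no element that is played by a member of a selector in either bank. For each question, at most $2d$ answers are played. So the fraction of voters who are not free is at most $R\sum_Q2d\,p(Q)/A=4d\sigma\le\delta$.

Consider the ballot of a free voter that claims $\pi^i_v$ and gives true answers. Her identity contains no true element, so this ballot was not deleted. No other player uses its permission veto or its selector vetoes. It points only to idle voters, so no other player uses its packing conflicts either. By \eqref{eq:star}, her cost is at most $\Gamma\omega$, and therefore she is not idle.

Thus at most a $\delta$ fraction of the voters are idle, and the result wire shows $\pi^i_v$ by (i). A member of the turnout wire who plays $0$ pays at least $2\Gamma(d+1)\delta M>\Gamma(d\delta M+\delta M)$. So the turnout wire shows $1$.
\end{proof}

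\begin{lemma}\label{lem:tower}
Suppose that all cells of a tower are set to $i$. Then its flag shows $0$ or $1$. If it shows $1$, the result wires of the top stage show $\pi^i$. If the input of the tower shows $\pi^i$, the flag shows $1$.
\end{lemma}
\begin{proof}
If more than half of the voters are idle in some cell of the top stage, the flag shows $0$ by Lemma \ref{lem:cell}(i) and Claim \ref{claim:gate}. Otherwise the result wires of the top stage show $\pi^i$. They are the inputs of the second banks of that stage. By Lemma \ref{lem:cell}(ii), all its turnout wires then show $1$, and so does the flag. The last statement follows from Lemma \ref{lem:cell}(ii) by induction on the stages, using the first banks.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:hard}.}
By induction on $j$ and Lemma \ref{lem:tower}, tower $j$ is set to $i_j$ and its flag shows a bit $o_j$. By Claim \ref{claim:gate}, the tower supplies the successor circuit with $\pi^{i_j}$ if $o_j=1$, and with the zero string if $o_j=0$. So every input of this circuit shows a bit, and the circuit computes correctly. If $o>0$, the last $j$ with $o_j=1$ satisfies $i_j=o$. In all cases, the circuit obtains $y=y_o$.

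Suppose that $o<2^J-1$. Then the input of every tower shows $\pi^{o+1}$. The last $j$ with $o_j=0$ satisfies $i_j=o+1$, so Lemma \ref{lem:tower} gives $o_j=1$, a contradiction. Hence $o=2^J-1$, and $y_{2^J-1}$ can be read from the top stage of tower $J$.
\qed

\section{Discussion and open problems}\label{sec:open}

The algorithm needs little coordination. It starts from any state, and within a phase the players may move in any order. Apart from the parameters and the current threshold, a player needs only the latency functions and loads of the resources in her own strategies. Her moves need not lower her actual cost, however. The exponent of the running time grows with $d$. For unweighted games, the worst-case factors implied by Claim \ref{claim:factor} do not improve on those of \cite{VS20}.

For $d=1$, the problem just below the threshold is that of finding an exact equilibrium, which is {\sf PLS}-complete \cite{ARV08}. For $d\ge2$, we have shown hardness only for {\sf PromiseUEOPL}. Our proof uses uniqueness in an essential way, since the voters could otherwise split among several valid strings. Is finding an equilibrium up to $d-1$ players {\sf PLS}-complete for $d\ge2$?

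The threshold may also be smaller for subclasses. For $d\ge2$, we do not know it for polynomials with non-negative coefficients, or for network games. Finally, Definition \ref{def:upto} makes sense for fractional $k$. For $\Pd$, our results place the real threshold between $d-1$ and $d$, and it would be interesting to locate it.

\appendix
\section{Proof of Lemma \ref{lem:pcp}}

The proof follows the algebraic proof of the PCP theorem \cite{AS98,ALMSS98}. As in \cite{GRR20}, we keep all auxiliary tables linear, so that they too can be checked locally. Notation is local to this appendix, and distances are relative Hamming distances. We use three known tools.
\begin{itemize}
\item \emph{A code.} There are explicit binary linear codes $\Enc$ of distance at least $1/4$ whose length is a power of two and polynomial in the message length. Reed--Solomon codes concatenated with Hadamard codes are an example.
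\item \emph{The linearity test} \cite{BLR93}. Let $f$ map a finite vector space over $\F_2$ to $\F_2$. If $f(x)+f(y)\ne f(x+y)$ with probability less than $1/10$, then $f$ is within distance $1/5$ of a linear function.
\item \emph{The low-degree test} \cite{ALMSS98,FS95}. There are constants $C_0,\eta_0>0$ with the following property. Let $|\F|\ge C_0D^3$, let $f:\F^k\to\F$, and let $P_{x,y}$, for $x,y\in\F^k$, be univariate polynomials of degree at most $D$. If $\Pr_{x,y,\tau}[P_{x,y}(\tau)\ne f(x+\tau y)]\le\eta\le\eta_0$, then $f$ is within distance $2\eta$ of a polynomial of total degree at most $D$.
\end{itemize}
We may assume that $C_0\ge2$ and $\eta_0\le1/40$. The last statement then extends to vector-valued $f$, with distance $4\eta$. To see this, note that each linear combination $\lambda\cdot f$ is within $2\eta$ of a unique polynomial $g_\lambda$ of degree at most $D$. Distinct such polynomials have distance at least $1/2>6\eta$. So $g_\lambda$ is linear in $\lambda$, say $g_\lambda=\lambda\cdot g$. Averaging over $\lambda$ shows that $f$ is within $2\eta/(1-1/|\F|)\le4\eta$ of $g$.

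\paragraph{Rigid systems.}
Fix a finite vector space of \emph{messages} over $\F_2$. A \emph{table} is a linear map from messages to bit strings of some length, its \emph{width}. A \emph{system} is an indexed family of tables in which each table $v$ has a random \emph{test}. The test reads a set of $O(1)$ tables that includes $v$. An \emph{assignment} $\alpha$ gives each table $v$ a string $\alpha_v$ of the right length. A test accepts if the strings that it reads are the values of these tables at a single message. Running several tests together means reading the union of their sets, and this rejects whenever one of them does.

A system is \emph{rigid} if every assignment $\alpha$ has a message $z$ with the following property: whenever $\alpha_v\ne v(z)$, the test of $v$ rejects with probability at least a positive absolute constant. A system \emph{extends} a list of linear functionals if they are among its tables and every table is a linear function of them. All systems below are constructed explicitly, and acceptance is decided by linear algebra.

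\begin{claim}\label{claim:had}
Any $M$ functionals extend to a rigid system with $2^{O(M)}$ tables of width $1$, whose tests use $O(M)$ random bits.
\end{claim}
\begin{proof}
Add a table for each functional in their span $U$. The test of a table with functional $f$ picks $x,y\in U$ at random. It reads the table itself and the added tables $x$, $y$, $x+y$, and $x+f$. If the linearity test fails with probability at least $1/10$, so does every test. Otherwise the assignment on $U$ is within $1/5$ of a linear function, which is evaluation at some message $z$. With probability at least $3/5$, the tables $x$ and $x+f$ then both agree with $z$, and a wrong value for $f$ is rejected.
\end{proof}

\begin{claim}\label{claim:rm}
Any $M$ functionals extend to a rigid system with $M^{O(1)}$ tables of width $(\log M)^{O(1)}$, whose tests use $O(\log M)$ random bits.
\end{claim}
\begin{proof}
We may assume that $M$ is large. Let $h=\lceil\log_2M\rceil$, and let $m$ be the least integer with $h^m\ge M$. Let $\F$ be a field of characteristic $2$ and size $\Theta(h^C)$ for a large constant $C$, so that $|\F|^m=M^{O(1)}$. Fix $H\subset\F$ with $|H|=h$.

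Index the functionals by $H^m$, padding with zeros. Each message defines a function $w:H^m\to\F_2$. Among all functions from $H^m$ to $\F$, those that arise in this way are characterized by at most $h^m$ linear equations together with the equations $w(x)^2+w(x)=0$. Write all of these, padded with trivial equations, as
\[
\sum_{x\in H^m}\big(B(a,x)w(x)+B'(a,x)w(x)^2\big)=0\qquad(a\in H^{m+1}).
\]
Extend $B$ and $B'$ to polynomials of individual degrees less than $h$. Let $L_c$, for $c\in H$, be the Lagrange basis polynomials of $H$, and let $x^{j\leftarrow c}$ denote $x$ with its $j$-th coordinate replaced by $c$. Consider tuples $\mathbf G=(G,G_0,\dots,G_m)$ of functions on $\F^{m+1}\times\F^m$, and the following \emph{identities}, where $1\le j\le m$:
\begin{gather*}
G(a,x)=G(0,x),\qquad G(a,x)=\sum_{c\in H}L_c(x_j)\,G(a,x^{j\leftarrow c}),\\
G_m=BG+B'G^2,\qquad G_{j-1}(a,x)=\sum_{c\in H}G_j(a,x^{j\leftarrow c}),\qquad G_0=0 .
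\end{gather*}
The first line says that $G$ is the extension, with individual degrees less than $h$, of a function $w$ on $H^m$. The next two identities determine $G_m,\dots,G_0$ from $G$. The last one holds exactly when $w$ satisfies the equations above. So the tuples that satisfy all identities everywhere are precisely those that arise from messages. Such a tuple has total degree at most $D=5mh$. It depends $\F_2$-linearly on $w$, because squaring is additive.

The identities at a point $p=(a,x)$ involve a list of $k=mh+2$ points, including $p$. For a further point $p'$, let $C_{p,p'}$ be the curve of degree at most $k$ that passes through this list and through $p'$ at $k+1$ fixed parameter values. The tables are the given functionals, the value of $\mathbf G$ at each point, and the restrictions of $\mathbf G$ to all parametrized lines and all curves $C_{p,p'}$. The restrictions are written as tuples of polynomials of degree at most $D$ and $kD$, respectively.

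The \emph{point test at $p$} picks $p'$ and $\tau\in\F$ at random. It reads the point $p$, the curve $C_{p,p'}$, and the point $C_{p,p'}(\tau)$. The test of a table $v$ reads $v$ and runs three tests: the low-degree test, the point test at a uniformly random point, and the point test at a random point of $v$. For a line or curve, the latter point is given by a random parameter. For a point table it is that point, and for the functional with index $x$ it is $(0,x)$.

Fix an assignment. If the low-degree test rejects with probability more than $\eta_0$, so does every test. Otherwise the point tables are within $1/10$ of a tuple $\mathbf Q$ of degree at most $D$. Call $p$ \emph{bad} if its table differs from $\mathbf Q(p)$ or if $\mathbf Q$ violates an identity at $p$.

The point test at a bad point can accept only if the curve table differs from $\mathbf Q\circ C_{p,p'}$. Acceptance then requires that these two agree at $\tau$, or that the table of $C_{p,p'}(\tau)$ differs from $\mathbf Q$. The point $C_{p,p'}(\tau)$ is uniform unless $\tau$ is one of the first $k$ fixed parameters. So the test accepts with probability at most $(kD+k)/|\F|+1/10\le1/2$.

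If $\mathbf Q$ violates an identity somewhere, it does so at half of the points or more, by the Schwartz--Zippel lemma. Every test then rejects with probability at least $1/4$. Otherwise $\mathbf Q$ arises from a message $z$. A table $v$ with $\alpha_v\ne v(z)$ disagrees with $\mathbf Q$ at a random one of its points with probability at least $1/2$. At such a point, either $v$ contradicts the point table or the point is bad. So the test of $v$ rejects with probability at least $1/4$.
\end{proof}

\begin{claim}\label{claim:comp}
Any $M$ functionals extend to a rigid system with $M^{O(1)}$ tables of width $1$, whose tests use $O(\log M)$ random bits.
\end{claim}
\begin{proof}
We first show how to compose a rigid \emph{outer} system with one of the two constructions above. Replace each outer table $v$ by the bits of $\Enc(v)$. A table of width $1$ reappears among these bits. For each set $T$ that an outer test can read, extend the bits of all $v\in T$ to a rigid \emph{inner} system. The new system consists of the tables of all inner systems, with the bits of each $\Enc(v)$ shared among them.

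To \emph{probe} $T$, pick a random bit of $\Enc(v)$ for each $v\in T$, and run its test in the inner system of $T$. For a new table $w$, fix a set $T$ whose inner system contains it. The new test of $w$ runs its test in this inner system and probes $T$. For each $v\in T$, it also probes a set drawn by the outer test of $v$.

Given an assignment $\alpha$, let $\hat\alpha_v$ be a string whose encoding is nearest to the bits assigned to $\Enc(v)$. Let $z$ be the message that outer rigidity provides for $\hat\alpha$. Let $z_T$ be the message that the inner system of $T$ provides for $\alpha$. If $v(z_T)\ne\hat\alpha_v$ for some $v\in T$, then at least an eighth of the bits assigned to $\Enc(v)$ disagree with $z_T$. Probing $T$ then rejects with constant probability. This applies in particular whenever the outer test that reads $T$ rejects $\hat\alpha$.

Suppose now that the new test of $w$ rejects with probability below a small enough constant. Its three parts give, in turn, $\alpha_w=w(z_T)$, then $v(z_T)=\hat\alpha_v$, and then $\hat\alpha_v=v(z)$, for all $v\in T$. Since $w$ is a function of the tables in $T$, we get $\alpha_w=w(z)$. So the new system is rigid.

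Start from Claim \ref{claim:rm} and compose with Claim \ref{claim:rm}. This gives tables of width $(\log\log M)^{O(1)}$. Composing with Claim \ref{claim:had} then gives width $1$. The size stays polynomial and the number of random bits stays logarithmic.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:pcp}.}
Assume that $\mathsf V$ consists of NAND gates, and let $k$ be the number of its inputs and gates. Messages are the $k\times k$ matrices $Z$ over $\F_2$. The message of $(i,y)$ is $zz^{\top}$, where $z$ lists the values of all inputs and gates on input $(i,y)$. Its diagonal is $z$.

Consider the following conditions: $Z_{cc}+Z_{ab}=1$ for each gate $c$ with inputs $a$ and $b$, the diagonal entry of the output gate is $1$, and the diagonal entries of the index inputs spell $i$. They form a linear system $\mathcal A(Z)=\beta(i)$ in which only the right side depends on $i$. Let $g_1,g_2,\ldots\in\F_2^k$ be the vectors that define the bits of $\Enc$ on $\F_2^k$. Apply Claim \ref{claim:comp} to the diagonal entries of $Z$, the functionals $g_a^\top\mathrm{diag}(Z)$ and $g_a^\top Zg_b$, and the bits of $\Enc(\mathcal A(Z))$. Let $\pi(i,y)$ list the values of all tables at the message of $(i,y)$.

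The test of a coordinate $v$ makes two checks. It checks that
\[
g_a^\top Zg_b=\big(g_a^\top\mathrm{diag}(Z)\big)\big(g_b^\top\mathrm{diag}(Z)\big)
\]
for random $a$ and $b$, and it compares a random bit of $\Enc(\mathcal A(Z))$ with the same bit of $\Enc(\beta(i))$. It also runs the tests of the rigid system for $v$ and for the four tables just read. We pad the set of coordinates read to a common constant size $q$.

Suppose that $y$ is the only string with $\mathsf V(i,y)=1$. Clearly $\pi(i,y)$ always passes. Any message other than that of $(i,y)$ either differs from $\mathrm{diag}(Z)\,\mathrm{diag}(Z)^\top$ or violates the linear system. By the distance of $\Enc$, it fails one of the two checks with probability at least $1/16$.

Let $\alpha$ differ from $\pi(i,y)$ at $v$, and let $Z$ be the message that rigidity provides for $\alpha$. If $Z$ is the message of $(i,y)$, the rigid test of $v$ rejects with constant probability. Otherwise $Z$ fails a check with probability at least $1/16$. In that event, either $\alpha$ fails the same check, or one of the four bits read disagrees with $Z$ and its rigid test rejects with constant probability.
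\qed

\end{document}
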